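# A Short Proof of the Convergence of Uncertainty Sampling in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling requests labels where the current classifier is least sure. Penzel, Reimers, Brust, and Denzler studied this strategy for a classifier that places a threshold halfway between two estimated class means. They proved that the distance between the means tends to zero, so that the threshold converges. We give a proof of this theorem in a few lines, without estimating how much any step shrinks the distance. The argument uses a single sum over the labeled examples, which is never positive but would tend to $+\infty$ if a gap between the means remained. It applies to every initial sample and every sequence of labels. Independently, we determine the rate at which the gap closes.

**Keywords:** Uncertainty sampling · Convergence · Active learning

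## 1 Introduction

When labels are costly, a learner may benefit from choosing which examples to have annotated. This is the setting of active learning (AL). Uncertainty sampling [5] chooses the example whose label the current classifier is least able to predict. The labeled data then no longer form an independent sample, and even the convergence of a class mean requires an argument.

Penzel *et al.* [7] supply such an argument for a binary problem on the real line, where each query is the midpoint of the two estimated means. Their main result [7, Theorem 1] says that the nested intervals between the means become arbitrarily small. Their discussion of consistency rests on this result.

Our main contribution is a simpler proof of the same theorem. The idea is that the queries approach the center of the limiting interval, whereas the class means approach its ends. Since the classes are built from the queries, the center and the ends must coincide.

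Section 2 reviews earlier work, and Sect. 3 defines the AL system. Section 4 contains the whole proof. Section 5 adds a rate of convergence, on which Sect. 4 does not depend.

## 2 Related Work

The closest work is the proof of Penzel *et al.* [7], the only earlier proof of the theorem that we know of. They compute the new interval length for each of the two labels and bound the class sizes to obtain a common contraction factor. They then unroll the recursion into a product, take logarithms, bound each logarithm, and compare the result with the harmonic series. One can avoid the product and the logarithms by summing their one-step inequality. That shortcut still needs the length recursion, the bound on the class sizes, and the divergence of the harmonic series.

Other convergence results concern different learners. Mussmann and Liang [6] interpret uncertainty sampling as preconditioned stochastic gradient descent on a smoothed zero-one loss. Raj and Bach [8] prove rates for an uncertainty sampling algorithm for linear models. Neither result is used here.

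Our arguments have classical relatives. Taking limits of two monotone sequences and then showing that the limits agree is the standard treatment of mean iterations such as the arithmetic-geometric mean [1]. The intuition that a class mean must follow its queries comes from Cauchy's theorem on the averages of a convergent sequence [2], although the proof does not invoke that theorem. Section 5 combines the one-step formula of [7] with the textbook telescoping estimate for Wallis products; see [3] for sharp bounds on such products.

In contrast to [7] and to the shortcut above, the proof in Sect. 4 uses no length recursion, no bound on the class sizes, and no harmonic series.

## 3 Problem Setting

We use the model of [7, Sect. 3] with lighter notation. Let $A_t$ and $B_t$ be the real examples labeled as class 1 and class 2 at time $t\ge 0$, counted with multiplicity. Each class starts with $m_0\ge 1$ examples. The estimated means and the estimated decision boundary are

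$$
a_t=\frac{1}{|A_t|}\sum_{X\in A_t}X,\qquad
b_t=\frac{1}{|B_t|}\sum_{X\in B_t}X,\qquad
\hat M_t=\frac{a_t+b_t}{2}. \tag{1}
$$

In [7], the means $a_t$ and $b_t$ are called $\hat\mu_{t,1}$ and $\hat\mu_{t,2}$. We name the classes so that $a_0\le b_0$.

The classifier treats the classes as equally likely Gaussians with a common variance. Both labels therefore have estimated probability $\frac12$ at $\hat M_t$, which makes it a point of maximal uncertainty. Accordingly, the AL system of [7] follows one rule: **in step $t$, the point $\hat M_t$ is labeled and added to the corresponding class, and the other class is left unchanged.**

In [7], the initial examples and the labels come from a latent mixture distribution. We allow them to be arbitrary. Our statements thus hold for every realization of the random process, whatever the latent distribution.

## 4 Theoretical Investigation of Uncertainty Sampling

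We first check that the intervals $[a_t,b_t]$ are nested. When a point joins a class, the new mean is a weighted average of the old mean and that point, so it lies between the two. Starting from $a_0\le b_0$, induction gives

$$
a_t\le a_{t+1}\le \hat M_t\le b_{t+1}\le b_t \qquad\text{for all } t\ge0. \tag{2}
$$

**Theorem 1** (Penzel *et al.* [7])**.** *For every initial sample and every sequence of labels, the lengths of the nested intervals $[a_t,b_t]$ tend to zero as $t\to\infty$.*

*Proof.* By Eq. (2), both means are monotone and bounded, so $a_t\uparrow a$ and $b_t\downarrow b$ for some $a\le b$. Since $a_t\le a$ and $b_t\ge b$,

$$
S_t:=\sum_{X\in A_t}(X-a)+\sum_{X\in B_t}(b-X)=|A_t|\,(a_t-a)+|B_t|\,(b-b_t)\le 0. \tag{3}
$$

Step $t$ adds one term to this sum, either $\hat M_t-a$ or $b-\hat M_t$. Both tend to $\frac{b-a}{2}$, because $\hat M_t\to\frac{a+b}{2}$. If $a<b$, the increments of $S_t$ therefore have a positive limit, and $S_t\to+\infty$. This contradicts Eq. (3), so $a=b$. □

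In particular, the decision boundary $\hat M_t$ converges to the unique point $\hat M_\infty=a=b$ that lies in all the intervals. This yields the criterion behind the consistency analysis in [7]: a run converges to the optimal boundary $M$ if and only if $M\in[a_t,b_t]$ for every $t$.

## 5 Quantitative Investigation of Uncertainty Sampling

The estimates in [7] also bound the length $\epsilon_t=b_t-a_t$ at finite times, which the proof above does not do. For readers who need such a bound, we determine $\epsilon_t$ up to a constant factor for every sequence of labels.

**Theorem 2.** *For every initial sample, every sequence of labels, and every $t\ge0$,*

$$
\frac{m_0\,\epsilon_0}{\sqrt{|A_t|\,|B_t|}}\;\le\;\epsilon_t\;\le\;\frac{(2m_0+1)\,\epsilon_0}{\sqrt{(2|A_t|+1)(2|B_t|+1)}}. \tag{4}
$$

*Proof.* Suppose that $\hat M_t$ joins a class of size $n$. The mean of that class is at distance $\epsilon_t/2$ from $\hat M_t$ and moves a fraction $1/(n+1)$ of the way towards it. Thus $\epsilon_{t+1}=\frac{2n+1}{2n+2}\,\epsilon_t$. In this step, the quantities $|A_t|\,|B_t|\,\epsilon_t^2$ and $(2|A_t|+1)(2|B_t|+1)\,\epsilon_t^2$ are multiplied by

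$$
\frac{(2n+1)^2}{2n(2n+2)}>1\qquad\text{and}\qquad\frac{(2n+1)(2n+3)}{(2n+2)^2}<1, \tag{5}
$$

respectively. So the first never decreases and the second never increases. Comparing each with its value at time $0$ gives Eq. (4). □

For $\epsilon_0>0$, the two bounds differ by a factor of at most $1+\frac{1}{2m_0}$. Since $|A_t|\,|B_t|\ge m_0(m_0+t)$, we always have $|\hat M_t-\hat M_\infty|\le\epsilon_t/2=O(t^{-1/2})$. The length has order exactly $t^{-1/2}$ if one class receives only finitely many queries. It has order $t^{-1}$ if each class receives a share of the queries that is eventually bounded away from zero.

## 6 Conclusions

The convergence theorem of Penzel *et al.* follows from the monotonicity of the two means and the sign of one sum. The labels have no influence on whether the interval collapses. They determine where it collapses and, through the two class sizes, how fast. In particular, convergence alone does not protect the learner from the sampling bias familiar in AL [4].
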